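# The Rate Region of Lossless Quickest Change Detection in Gaussian Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection is studied for dependent sensors when every link is charged for the information it carries. A protocol is *lossless* if it raises its alarm in exactly the same time slot as the optimum centralized CUSUM test. The observations are Gaussian, independent over time, and Markov on the communication tree before and after the change. Each link whose coupling changes is assumed to join either two single sensors or two groups of sensors that are independent before the change. For this model we determine explicitly the average pre-change link rates that permit lossless detection as the false alarm period grows. Finite rates always suffice, although the data are continuous. The converse covers all interactive protocols, including those that signal through ordering or silence. At rates outside the region, a protocol that is never later than CUSUM has a false alarm period at most linear in the threshold, rather than exponential. We also find the minimum broadcast rate on any dependency graph, provided the sensors are independent before the change and have nonnegative partial correlations, up to sign flips, after it.

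## I. Introduction

Sensor networks that monitor power grids, structures or traffic must report a change quickly while communicating little. When all data are available at a fusion center (FC), the minimax quickest change detection (QCD) problem of Lorden [2] is solved exactly by the CUSUM test [3]. For independent sensors, quantized and censored schemes approach this performance asymptotically [4]–[6].

Chen, Blum and Sadler [1] set a stronger goal: to save communication with dependent sensors and lose nothing at all. They split the log-likelihood ratio of a decomposable graphical model into clique statistics and apply ordered transmissions [7]. Their method reproduces the CUSUM alarm and, for strong changes, saves about half of the clique transmissions. However, each transmission is a real number, and raw data are shared within cliques for free. The cost caused by the dependence itself is therefore not counted, and no limit on the possible savings is given.

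In this paper we count that cost and find the limit. The closest earlier result concerns similarity queries on compressed data [8]. Ingber, Courtade and Weissman [9] found the rate of a single message that certifies, without error, that two *independent* Gaussian vectors are not close. Our problem involves dependent data, unlimited interaction, a network, and a decision that must be right in every slot. Distributed hypothesis testing [10], [11] also treats dependent data, but it concerns error exponents and does not require the centralized decision to be reproduced.

### A. Our Contributions

Under Assumptions 1 and 2 below, we show that link rates $(R_e)$ permit lossless detection for large thresholds if and only if
$$\sum_e\Lambda_e(R_e)\le D(f_0\|f_1).$$
Here $f_0$ and $f_1$ are the densities before and after the change, $D(\cdot\|\cdot)$ is relative entropy, and each $\Lambda_e$ is explicit. The protocol that attains the region uses feedback only in a vanishing fraction of slots. The converse is nonasymptotic and also covers protocols allowed a bounded lag behind CUSUM. It rests on a sharp optimal transport inequality for correlated Gaussian vectors. An extension treats dependency graphs with cycles over a broadcast channel, for initially independent sensors under a sign condition.

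### B. Problem Formulation

There are $K\ge2$ nodes joined by the links of a tree $(\mathcal V,\mathcal E)$, whose root is the FC. The nodes are single sensors or disjoint groups of sensors, and the root may have no sensor. Node $v$ observes $X_{t,v}$ in slot $t$. The vectors $X_t=(X_{t,v})_v$ are independent, with density $f_0$ before an unknown time $\tau$ and $f_1\ne f_0$ from then on. With $L=\log(f_1/f_0)$ and $b>0$, the CUSUM test is
$$W_0=0,\qquad W_t=\max\{0,W_{t-1}+L(X_t)\},\qquad T_b=\inf\{t:W_t\ge b\}. \tag{1}$$
Logarithms are natural. Probabilities, expectations and entropies refer to $\tau=\infty$. It is known that $e^b\le \mathbb ET_b<\infty$ [2].

A *protocol* divides each slot into rounds $1,2,\dots$. In each round, each node puts $0$, $1$ or silence on each of its links. Its choice is a Borel function of its own observations so far, the earlier symbols on its links, and a shared seed independent of the data. Almost surely, only finitely many symbols in a slot are not silent. At the end of each slot the root uses its own information to decide whether to raise the alarm. Let $T$ be the alarm time.

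The *record* $\Pi_e$ of link $e$ consists of $T$ and all symbols sent on $e$ through slot $T$, with their directions, slots and rounds. The *load* of the link is
$$H(\Pi_e)/\mathbb ET\quad\text{nats per slot}. \tag{2}$$
The load counts information conveyed by timing, and it lower bounds the rate of any prefix-free description of the traffic.

A protocol is *lossless* if $T=T_b$ almost surely. For Gaussian data this then holds for every $\tau$, so the protocol is exactly minimax. A vector $(R_e)\in[0,\infty)^{\mathcal E}$ is *achievable* if, for every $\epsilon>0$ and all sufficiently large $b$, some lossless protocol has load at most $R_e+\epsilon$ on every link.

### C. Paper Organization

Section II describes the model and states the rate region. Section III gives the protocol. Section IV proves the converse and treats special cases and the extension. Section V evaluates the rates, and Section VI concludes.

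## II. Gaussian Tree Models

**Assumption 1.** The densities $f_0,f_1$ are Gaussian with precision matrices $J_0,J_1$. Both matrices have zero blocks between distinct nodes that are not adjacent in the tree.

Each node subtracts its pre-change mean, so $f_0$ is centered. Let $\Sigma=J_0^{-1}$ and $D=D(f_0\|f_1)=-\mathbb EL>0$. Then
$$L(x)=\sum_v g_v(x_v)+\sum_{e=\{u,v\}}x_u^\top A_ex_v,\qquad A_e=(J_0-J_1)_{uv}, \tag{3}$$
where each $g_v$ is a polynomial of degree at most two.

**Assumption 2.** For every link $e=\{u,v\}$ with $A_e\ne0$, either (a) $X_{t,u}$ and $X_{t,v}$ are scalars, or (b) they are independent under $f_0$.

Each link term in (3) is then a sum of *components* $s_lx_ly_l$. Here $s_l>0$, the variables $x_l$ and $y_l$ are linear functions of the data at the two ends, and under $f_0$ they are standard normal with correlation $\rho_l$.

- In case (a) there is one component. Its weight is $s=|A_e|\sqrt{\Sigma_{uu}\Sigma_{vv}}$, and $\rho$ is the pre-change correlation multiplied by the sign of $A_e$.
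- In case (b) the weights are the nonzero singular values of $\Sigma_{uu}^{1/2}A_e\Sigma_{vv}^{1/2}$. All the $x_l$ and $y_l$ are independent, so $\rho_l=0$.
- A link with $A_e=0$ has no components.

Define
$$z_\rho(R)=\begin{cases}e^R,&\rho\ge0,\\ \sqrt{\rho^2+(1-\rho^2)e^{2R}},&\rho<0,\end{cases}\qquad \lambda_\rho(R)=\frac{1-\rho^2}{z_\rho(R)+\rho}, \tag{4}$$
and
$$\Lambda_e(R)=\min\Big\{\sum_l s_l\lambda_{\rho_l}(R_l):\ R_l\ge0,\ \sum_lR_l\le R\Big\}. \tag{5}$$
The function $\lambda_\rho$ is convex on $[0,\infty)$ and decreases strictly to zero. For $\rho\ge0$ this follows by differentiation. For $\rho<0$ it follows from the log-convex expression
$$\lambda_\rho(R)=|\rho|e^{-2R}+\sqrt{(1-\rho^2)e^{-2R}+\rho^2e^{-4R}}.$$
Hence $\Lambda_e$ is convex, and it is strictly decreasing unless $A_e=0$.

**Theorem 1.** *Under Assumptions 1 and 2, $(R_e)$ is achievable if and only if*
$$\sum_{e\in\mathcal E}\Lambda_e(R_e)\le D. \tag{6}$$

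The two directions are Theorems 2 and 3. The quantity $\Lambda_e(R)$ is the least amount per slot by which a guaranteed upper bound on the link term must overshoot at rate $R$. Condition (6) says that the negative drift of $L$ can absorb these overshoots.

## III. Distributed Computation of the CUSUM Alarm

### A. Upper Bounds for a Block of Slots

The first lemma combines the spherical code of [9] with Wyner–Ziv binning [12].

**Lemma 1.** *Let $\mathbf x,\mathbf y\in\mathbb R^n$ consist of $n$ independent standard normal pairs with correlation $\rho$, and let $R,\epsilon>0$. For large $n$ there is a prefix-free message about $\mathbf x$, of mean length at most $n(R+\epsilon)$ nats, from which the holder of $\mathbf y$ can compute a number $U$ satisfying*
$$U\ge\langle\mathbf x,\mathbf y\rangle,\qquad |U|\le(|\mathbf x|+1)|\mathbf y|,\qquad \mathbb EU\le n(\rho+\lambda_\rho(R)+\epsilon).$$

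*Proof.* Put $z=z_\rho(R)$. Define $\phi\in(0,\pi/2)$ and $\psi\in(\phi,\pi)$ by
$$\sin^2\phi=\frac{1-\rho^2}{z^2-\rho^2},\qquad \cos\psi=\rho\cos\phi.$$
Then $\sin\psi=z\sin\phi$ and $\cos(\psi-\phi)=\rho+\lambda_\rho(R)$.

A spherical cap of angle $\phi<\pi/2$ has normalized area $(\sin\phi)^{n+o(n)}$, and $(\sin\phi)^{-n+o(n)}$ such caps cover the sphere [9, Lemmas 1 and 2]. Fix such a covering and let $\mathbf c$ be the center closest in angle to $\mathbf x$. Then $\angle(\mathbf x,\mathbf c)\le\phi$, and the area estimate shows that this angle tends to $\phi$ in probability. Since $\mathbf y-\rho\mathbf x$ is isotropic and independent of $\mathbf x$, we get $\angle(\mathbf c,\mathbf y)\to\psi$ in probability.

If $\rho\le0$, then $\sin\phi=e^{-R}$, and we send the index of $\mathbf c$.

If $\rho>0$, we assign the centers independently and uniformly to $\lceil e^{n(R+\epsilon/2)}\rceil$ bins and send the bin of $\mathbf c$. The direction of $\mathbf y$ is uniform, so the expected number of centers within angle $\psi$ of it is $z^{n+o(n)}=e^{nR+o(n)}$. With probability tending to one, none of these, except possibly $\mathbf c$, lies in the transmitted bin. Fix assignments for which this holds.

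In both cases we also send $\lceil|\mathbf x|\rceil$, at mean cost $O(\log n)$. Let $U$ be the supremum of $\langle\mathbf x',\mathbf y\rangle$ over all $\mathbf x'$ that produce the same message. The first two claims are immediate. The triangle inequality for angles gives $U/n\le\cos(\psi-\phi)+o_P(1)$. Since $U/n$ is bounded in $L^2$, the third claim follows. ∎

Suppose (6) holds. After an arbitrarily small increase of the rates, the inequality is strict and every component can be given a positive rate. Choose $c>0$ so that
$$|L(X_t)|\le\sum_vZ_{t,v},\qquad Z_{t,v}=c(1+|X_{t,v}|^2). \tag{7}$$

Divide time into blocks of $n$ slots. At the end of block $j$, every node sends its parent the messages of Lemma 1. Each node then adds its block sum of $g_v$ to the bounds $s_lU_l$ for its child links and rounds up. It also rounds up its block sum of $Z_{t,v}$. These two integers are summed along the tree, at mean cost $O(\log n)$ per link.

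The root thus obtains numbers $\bar S_j$ and $\bar Z_j$. The first is at least the sum of $L$ over the block. The second is at least the absolute value of every partial sum within the block. The pairs $(\bar S_j,\bar Z_j)$ are i.i.d. By Lemma 1, we can fix $n$ so large that $\mathbb E\bar S_j<0$ and the overhead $O(\log n)/n$ is as small as desired.

### B. Lossless QCD

The bounds above rule out an alarm in almost every slot, much as local constraints do in threshold monitoring [13]. In the remaining slots, digits are sent in order of significance until the root halts them.

For $1\le\ell<j$, let
$$V_{j,\ell}=\bar Z_{j-\ell}+\bar S_{j-\ell+1}+\dots+\bar S_{j-1}.$$
This bounds every sum of $L$ that starts in block $j-\ell$ and runs to the end of block $j-1$. Let $\ell_j$ be the largest $\ell$ with $V_{j,\ell}>0$, and let $\ell_1=0$.

> **Algorithm 1 (slot $t$ of block $j$).**
> 1. Node $v$ raises a flag if its sum of $Z_{\cdot,v}$ so far in the block is at least $b/(2K)$. The root also raises a flag if some $V_{j,\ell}\ge b/2$. Flags are relayed to the root.
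> 2. If there is no flag, there is no alarm in this slot.
> 3. Otherwise the root announces $\ell_j$. The *window* runs from the start of block $j-\ell_j$ to slot $t$. All nodes forward the integer parts of their observations in the window, and then the binary digits in order.
> 4. The root halts these transmissions once they decide, for every $s$ in the window, whether $\sum_{i=s}^tL(X_i)\ge b$. It raises the alarm if this holds for some $s$.
> 5. If slot $t$ ends the block, the messages of Section III-A are sent.

**Theorem 2.** *Under Assumptions 1 and 2, every vector satisfying (6) is achievable by Algorithm 1. Messages travel away from the root only in flagged slots, and the expected number of these, divided by $\mathbb ET_b$, is exponentially small in $b$.*

*Proof.* Constants $C$ in this proof may depend on $n$, but not on $b$ or $t$.

*Correctness.* Without a flag, $W_t<b/2+K\cdot b/(2K)=b$. Consider a flagged slot. A sum starting before the window is nonpositive at the end of block $j-1$, so it is at most the sum starting at the beginning of block $j$. The window therefore determines whether $W_t\ge b$. Ties have probability zero, so step 4 terminates. Hence $T=T_b$ almost surely.

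*Flags are rare.* Both $|\bar S_j|$ and $\bar Z_j$ grow at most quadratically in Gaussian data. So there is $\eta>0$ with $a=\mathbb Ee^{\eta\bar S_j}<1$ and $\mathbb Ee^{\eta\bar Z_j}<\infty$. Chernoff's bound gives $\Pr(V_{j,\ell}\ge x)\le Ca^\ell e^{-\eta x}$. Let $F_t$ be the event of a flag in slot $t$, defined as if the algorithm never stopped. Then
$$\Pr(F_t)\le Ce^{-\eta b/(2K)},\qquad \Pr(\ell_j=\ell)\le Ca^\ell. \tag{8}$$

*Flags are cheap.* Let $w$ be the window length and $M$ be one plus the largest observation magnitude in the window. Let $\delta$ be the minimum of $1$ and the distances from $b$ of the sums in step 4. After $p$ digits, each sum is known to within $CwM2^{-p}$. Steps 1–4 therefore take at most
$$Q_t=Cw\log(2wM/\delta)$$
rounds.

After diagonalization, $L(X_t)$ is a sum of independent polynomials of degree at most two in scalar normal variables, at least one of them nonconstant. Thus $\sup_x\Pr(|L-x|\le y)\le C\sqrt y$. For a fixed window it follows that $\Pr(\delta\le y)\le Cw\sqrt y$, so each moment of $Q_t$ is at most polynomial in $w$. For the actual window, $w\le n(\ell_j+1)$. The Cauchy–Schwarz inequality and (8) then give $\mathbb EQ_t^4\le C$.

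Let $\gamma=\mathbb ET_b$. A CUSUM started above zero stops no later than one started at zero. Hence $\Pr(T_b>k\lceil4\gamma\rceil)\le4^{-k}$, and $\sum_t\Pr(T_b\ge t)^{1/2}\le10\gamma$. Hölder's inequality yields
$$\mathbb E\sum_{t\le T_b}(1+Q_t)\mathbf 1_{F_t}\le C\sum_t\Pr(F_t)^{1/4}\Pr(T_b\ge t)^{1/2}\le C\gamma e^{-\eta b/(8K)}. \tag{9}$$

*Load.* We bound $H(\Pi_e)$ by an ideal code length, for $b\ge2$. Spend $\log b$ nats to mark a flagged slot and $-\log(1-1/b)$ nats to mark any other slot. Describe the traffic and outcome of a flagged slot with $O(1+Q_t)$ nats. By (9), these parts have mean length $o(\gamma)$ as $b\to\infty$.

The messages in step 5 are prefix-free, and their starting rounds within that step add $O(\log n)$ nats per block on average. By Wald's identity, their total mean length is at most $\gamma/n+1$ times the mean length for one block. Dividing by $\gamma$ gives a load of at most $R_e+\epsilon$ for large $b$. ∎

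## IV. Lower Bound on the Link Rates

We will construct artificial data that look like pre-change data to every node but have a larger log-likelihood ratio.

### A. The Overshoot on One Link

Let $\mathbf X,\mathbf Y$ be the pre-change data at the two ends of a link over $n$ slots. A discrete variable $\Pi$ with finite entropy has *product form* if
$$\Pr(\Pi=\pi\mid\mathbf X=x,\mathbf Y=y)=\alpha_\pi(x)\beta_\pi(y),\qquad 0\le\alpha_\pi,\beta_\pi\le1. \tag{10}$$
A *recoupling* is a triple $(\mathbf X',\mathbf Y',\Pi)$ in which $(\mathbf X',\Pi)$ has the law of $(\mathbf X,\Pi)$ and $(\mathbf Y',\Pi)$ has the law of $(\mathbf Y,\Pi)$. Put
$$nR_{\rm in}=I(\Pi;\mathbf X|\mathbf Y)+I(\Pi;\mathbf Y|\mathbf X),\qquad nR_{\rm ex}=I(\Pi;\mathbf X,\mathbf Y).$$
For a single component with correlation $\rho$, define
$$\Delta=\sup\mathbb E\langle\mathbf X',\mathbf Y'\rangle-n\rho,$$
where the supremum is over recouplings.

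We use two known facts. Below, $B$ is a standard Brownian motion in $\mathbb R^n$ independent of everything else, and $\mathsf W$ is the quadratic Wasserstein distance.

- **I-MMSE** [14]. If $\mathbb E|X|^2<\infty$, then $I(X;tX+B_t)=\frac12\int_0^t\mathbb E|X-\mathbb E[X|sX+B_s]|^2ds$.
- **Benamou–Brenier bound** [15, Thm. 8.3.1]. If $(\zeta_\theta)_{0\le\theta\le1}$ is a square-integrable, absolutely continuous random path with $\int_0^1(\mathbb E|\dot\zeta_\theta|^2)^{1/2}d\theta<\infty$, then the laws of its endpoints satisfy $\mathsf W^2\le\int_0^1\mathbb E|\mathbb E[\dot\zeta_\theta|\zeta_\theta]|^2d\theta$.

The next lemma is the main step. Its analogue for $\rho=0$ follows from Fathi's entropy form of the Blaschke–Santaló inequality [16]. Related bounds for entropic transport appear in [17]. The path we use is a stochastic interpolant [18], and the idea of running time in opposite directions for the two variables comes from [19].

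**Lemma 2.** *If $\rho\ne0$ and $\Pi$ has product form, then*
$$\Delta\ge n\,\frac{1-\rho^2}{e^{R_{\rm in}}+\rho}.$$

*Proof.* Let $\varepsilon=\operatorname{sign}\rho$, $\kappa=|\rho|/(1-\rho^2)$, $X=\sqrt\kappa\,\mathbf X$ and $Y=\varepsilon\sqrt\kappa\,\mathbf Y$. Given $\Pi=\pi$, the pair $(X,Y)$ has a density of the form $a_\pi(x)b_\pi(y)e^{\langle x,y\rangle}$. Let $\mathsf W_\pi$ be the distance between the conditional laws of $X$ and $\varepsilon Y$. Then
$$2\kappa\Delta=\mathbb E|X-\varepsilon Y|^2-\mathbb E\mathsf W_\Pi^2. \tag{11}$$

*Step 1: estimation errors.* Let $m_X(t)$ be the minimum mean square error of $X$ given $(\Pi,Y,tX+B_t)$, and define $m_Y(t)$ symmetrically. Without $\Pi$, both errors would equal $m(t)=n/(t+1/|\rho|)$. So $\delta_X=m-m_X$ and $\delta_Y=m-m_Y$ are nonnegative. The I-MMSE formula gives
$$\tfrac12\int_0^t\delta_X=I(\Pi;tX+B_t|Y)\le I(\Pi;X|Y),$$
and likewise for $Y$. Hence
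$$\int_0^\infty(\delta_X+\delta_Y)\,dt\le2nR_{\rm in}. \tag{12}$$

Let $\xi_s=Y+sX+B_s$. For $0<s<s'$, the likelihood of $(\xi_s,\xi_{s'})$ contains the factor $e^{-\langle x,y\rangle}$, which cancels the coupling. The density of $(X,Y)$ given $(\Pi,\xi_s,\xi_{s'})$ is therefore proportional to
$$a_\Pi(x)e^{\langle x,\xi_{s'}\rangle-s'|x|^2/2}\cdot b_\Pi(y)e^{\langle y,\xi_s\rangle/s-|y|^2/(2s)}. \tag{13}$$
The first factor is also the posterior of $X$ given $(\Pi,Y,s'X+B_{s'})$. The second is the posterior of $Y$ given $(\Pi,X,Y+B_s)$. Thus $X$ and $Y$ are conditionally independent, with mean square errors $m_X(s')$ and $m_Y(1/s)$.

*Step 2: a path from $\varepsilon Y$ to $X$.* Set $q=|\rho|e^{-R_{\rm in}}\in(0,1)$ and $k=1/(1+\varepsilon q)$. With an independent standard normal vector $G$, let
$$\zeta_\theta=(1-\theta)\varepsilon Y+\theta X+\sqrt{2kq\,\theta(1-\theta)}\;G.$$
Fix $\theta=t/(1+t)$ and define
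$$N=k(\varepsilon B_{qt}+qB_{t/q}),\qquad N'=k(\varepsilon B_{qt}/t-qB_{t/q}).$$
In each coordinate,
$$\operatorname{Var}N=2kqt,\qquad \operatorname{Cov}(N,N')=kq(1-t),\qquad \operatorname{Var}N'=\frac{k^2q(1+t)^2}{t}-2kq.$$
For this value of $\theta$ we may realize $G$ as $N/\sqrt{2kqt}$. Then
$$\zeta_\theta=\frac{k(\varepsilon\xi_{qt}+q\xi_{t/q})}{1+t},\qquad \dot\zeta_\theta=X-\varepsilon Y+\frac{1-t}{2t}N.$$

Put $V=X-\varepsilon Y+N'$. The covariances above show that $\dot\zeta_\theta=\mathbb E[V|\Pi,X,Y,N]$, and hence
$$\mathbb E[\dot\zeta_\theta|\Pi,\zeta_\theta]=\mathbb E[V|\Pi,\zeta_\theta].$$
The second moment of this vector can only increase if we condition on $(\Pi,\xi_{qt},\xi_{t/q})$ instead. Substituting $B_s=\xi_s-Y-sX$ shows that $V$ equals $k(1+t)(X-\varepsilon Y/t)$ plus a function of $(\xi_{qt},\xi_{t/q})$. We subtract its mean conditional variance, given by (13), from $\mathbb E|V|^2$ and obtain
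$$\mathbb E\big|\mathbb E[\dot\zeta_\theta|\Pi,\zeta_\theta]\big|^2\le\mathbb E|X-\varepsilon Y|^2-2nkq+k^2(1+t)^2\Gamma(t), \tag{14}$$
where
$$\begin{aligned}\Gamma(t)&=\frac{nq}t-m_X(t/q)-\frac{m_Y(1/(qt))}{t^2}\\&=\frac{nq}{t+|\rho|/q}-\frac{nq}{t+q/|\rho|}+\delta_X(t/q)+\frac{\delta_Y(1/(qt))}{t^2}.\end{aligned}$$

*Step 3: integration.* By (12) and the choice of $q$,
$$\int_0^\infty\Gamma(t)\,dt\le-2nq\log(|\rho|/q)+2nqR_{\rm in}=0.$$
Apply the Benamou–Brenier bound given $\Pi$, and integrate (14) using $d\theta=dt/(1+t)^2$. Together with (11), this gives $\kappa\Delta\ge nkq=n|\rho|/(e^{R_{\rm in}}+\rho)$. ∎

We also need a coordinatewise form of the inequality of [16] with an information constraint. Such constraints were studied in [20] when one marginal is Gaussian.

**Lemma 3.** *Let $\mathbf X$ and $\mathbf Y$ each be standard normal in $\mathbb R^N$, let $H(\Pi)<\infty$, and put*
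$$\iota_i=I(\Pi;X_i|X_{<i})+I(\Pi;Y_i|Y_{>i}),$$
*so that $\sum_i\iota_i=I(\Pi;\mathbf X)+I(\Pi;\mathbf Y)$. For every $r\in[0,1]$ there is a recoupling with*
$$I(\mathbf X';\mathbf Y'|\Pi)\le-\tfrac N2\log(1-r^2),\qquad \mathbb E\operatorname{Cov}(X_i',Y_i'|\Pi)\ge re^{-\iota_i}\ \text{ for all }i.$$

*Proof.* Take independent standard normal pairs $(G_i,\tilde G_i)$ with correlation $r$, independent of $\Pi$. Given $\Pi$, generate $X_1',\dots,X_N'$ from $G_1,\dots,G_N$ by increasing conditional quantile maps, as in the Knothe–Rosenblatt construction. Generate $Y_N',\dots,Y_1'$ from $\tilde G_N,\dots,\tilde G_1$ in the same way. Data processing gives the information bound.

Now condition on $(\Pi,G_{<i},\tilde G_{>i})$. The conditional means of $X_i'$ and $Y_i'$ are independent given $\Pi$, so they contribute no covariance. Also $X_i'=F(G_i)$ and $Y_i'=\tilde F(\tilde G_i)$ for increasing functions $F,\tilde F$.

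Let $\varphi_s$ be the standard bivariate normal density with correlation $s$. By Plackett's identity, it is the $s$-derivative of the corresponding distribution function. Hoeffding's covariance formula therefore gives
$$\operatorname{Cov}(F(G_i),\tilde F(\tilde G_i))=\int_0^r\!\!\iint\varphi_s(x,y)\,dF(x)\,d\tilde F(y)\,ds\ge r\,e^{\mathbb E\log F'(G_i)+\mathbb E\log\tilde F'(\tilde G_i)}.$$
The inequality discards the singular parts of $dF,d\tilde F$ and applies Jensen's inequality.

By change of variables, $\mathbb E\log F'(G_i)=h(F(G_i))-h(G_i)$, where $h$ is differential entropy. Averaged over the conditioning variables, this equals $-I(\Pi;X_i|X_{<i})$. The same argument applies to $\tilde F$, and Jensen's inequality finishes the proof. ∎

**Lemma 4.** *Let $e=\{u,v\}$ satisfy Assumption 2. If $\Pi$ has product form and $H(\Pi)\le nR$, then*
$$\sup_{\text{recouplings}}\ \sum_{t=1}^n\big(\mathbb E X_{t,u}'^{\top}A_eX_{t,v}'-\mathbb EX_{t,u}^\top A_eX_{t,v}\big)\ge n\Lambda_e(R). \tag{15}$$

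*Proof.* A recoupling preserves conditional means, so only conditional covariances matter.

*Case (b).* By (10), the two ends remain independent given $\Pi$. Independence also gives $I(\Pi;\mathbf X)+I(\Pi;\mathbf Y)\le nR$. Apply Lemma 3 with $r=1$ to the component variables, and draw any remaining coordinates from their conditional laws. The gain is at least $\sum_{t,l}s_le^{-\iota_{t,l}}$. By convexity, this is at least $n\Lambda_e(R)$.

*Case (a), $\rho>0$.* The chain rule gives
$$I(\mathbf X;\mathbf Y|\Pi)=-\tfrac n2\log(1-\rho^2)+n(R_{\rm in}-R_{\rm ex}). \tag{16}$$
Let $P$ be the true law. Let $Q$ be the law obtained by applying the channel (10) to $P_{\mathbf X}\times P_{\mathbf Y}$. Under $Q$ the two ends are independent given $\Pi$, so
$$I(\mathbf X;\mathbf Y|\Pi)\le\mathbb E\,D(P_{\mathbf{XY}|\Pi}\|Q_{\mathbf{XY}|\Pi})\le D(P\|Q)=I(\mathbf X;\mathbf Y).$$
Thus $R_{\rm in}\le R_{\rm ex}\le R$, and Lemma 2 gives $\Delta\ge n\lambda_\rho(R)$.

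*Case (a), $\rho<0$.* Let $z=z_\rho(R)$. If $e^{R_{\rm in}}\le z$, Lemma 2 again suffices. Otherwise,
$$I(\Pi;\mathbf X)+I(\Pi;\mathbf Y)=n(2R_{\rm ex}-R_{\rm in})\le n(2R-\log z),$$
so $\sum_ie^{-\iota_i}\ge nze^{-2R}$. Put $r=|\rho|/z$. Since $1-r^2=(1-\rho^2)e^{2R}/z^2$, identity (16) gives
$$I(\mathbf X;\mathbf Y|\Pi)\ge-\tfrac n2\log(1-r^2). \tag{17}$$

Write $c(\mathbf X',\mathbf Y')=\sum_i\mathbb E\operatorname{Cov}(X_i',Y_i'|\Pi)$. Let $\mu$ be the law of $(\mathbf X,\mathbf Y)$ given $\Pi=\pi$, and let $\nu$ have the same marginals. By Gibbs' inequality and (10),
$$D(\nu\|P_{\mathbf{XY}})\ge\mathbb E_\nu\log\frac{\alpha_\pi\beta_\pi}{\Pr(\Pi=\pi)}=D(\mu\|P_{\mathbf{XY}}).$$
Cancel the finite terms that depend only on the marginals, and average over $\pi$. With $\kappa=|\rho|/(1-\rho^2)$, every recoupling then satisfies
$$I(\mathbf X;\mathbf Y|\Pi)+\kappa\, c(\mathbf X,\mathbf Y)\le I(\mathbf X';\mathbf Y'|\Pi)+\kappa\, c(\mathbf X',\mathbf Y').$$

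Insert the recoupling that Lemma 3 gives for $(\mathbf X,-\mathbf Y)$ with parameter $r$. By (17), $c(\mathbf X,\mathbf Y)\le-rnze^{-2R}$. On the other hand, Lemma 3 for $(\mathbf X,\mathbf Y)$ with parameter $1$ gives a recoupling with $c\ge nze^{-2R}$. Therefore
$$\Delta\ge n(z+|\rho|)e^{-2R}=n\lambda_\rho(R).$$
The case $\rho=0$ is part of case (b). ∎

### B. Lower Bound for All Protocols

**Theorem 3.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $f_0$, $f_1$ and the tree, with the following property. Suppose a protocol satisfies $T\le T_b+d$ almost surely for an integer $d\ge0$, has finite loads $R_e$, and has $\mathbb ET=\gamma$. Then*
$$\sum_e\Lambda_e(R_e)\le D+C\sqrt{\frac{1+b+d}{\gamma}}. \tag{18}$$
*In particular, (6) is necessary for achievability.*

*Proof.* Consider slots $jn+1,\dots,(j+1)n$. Condition on the seed and on all earlier data, with $T>jn$. The protocol is now a deterministic function of fresh data. Let $\Pi_e^j$ be the part of the record in this block, including $T$ if it falls there. Let $nr_e$ be its entropy and let $p$ be the probability of an alarm in the block, both under this conditioning.

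*Step 1: product form.* We use the rectangle property of protocols [21]. Fix candidate records that agree on the alarm time. By induction on slots and rounds, they occur exactly when every node, fed the incoming symbols they prescribe, produces the outgoing symbols they prescribe, and the root stops as prescribed. Each of these conditions involves only one node's data and the records of its own links. We call this pair the node's *view*.

Consequently, $\{\Pi_e^j=\pi\}$ is the intersection of two events, each determined by the data on one side of $e$. Condition on the data at the two ends of $e$. By the Markov property of $f_0$, the two sides are independent, and each depends only on its own end. This proves (10).

*Step 2: artificial data.* For each link, choose a recoupling whose gain is at least $n\Lambda_e(r_e)-\epsilon$, as Lemma 4 permits. We may assume that it has a density given $\Pi_e^j$. To arrange this, partition both spaces into small cubes and resample the two variables independently within their cubes, from their laws given $\Pi_e^j$. The marginals are unchanged, and the gain changes arbitrarily little.

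Draw the root's view from its true law and move down the tree. For a child $v$ of $u$, draw its data from the chosen recoupling, given the data of $u$ and the record of their link. Then draw the records of the other links of $v$ from their true law, given the data of $v$ and that record. Call the resulting data $X'$.

By induction, every view has its true law. By Step 1, the protocol run on $X'$ produces the records just drawn, so it raises an alarm with probability $p$. Let $S'$ be the sum of $L(X_t')$ over the block. The terms $g_v$ in (3) keep their means, so
$$\mathbb ES'\ge-nD+n\sum_e\Lambda_e(r_e)-K\epsilon. \tag{19}$$

*Step 3: the guarantee.* The law of $X'$ has a density. For almost every past, the guarantee $T\le T_b+d$ therefore applies to $X'$ as well. If there is no alarm in the block, the sum of $L$ over its first $(n-d)^+$ slots is below $b$.

Bound all other contributions using (7). For each $v$, the block sum of $Z_{t,v}$ has its true law, with mean and variance $O(n)$. The Cauchy–Schwarz inequality gives
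$$\mathbb ES'\le b+C(d+np+\sqrt{np}).$$
Combining this with (19) and letting $\epsilon\to0$,
$$\sum_e\Lambda_e(r_e)\le D+\frac{b+Cd}n+Cp+C\sqrt{p/n}. \tag{20}$$

*Step 4: averaging.* Let $N=\sum_{j\ge0}\Pr(T>jn)\ge\gamma/n$. Average (20) over $j$ and the past, with weight $\mathbf 1\{T>jn\}/N$. The average of $p$ is $1/N\le n/\gamma$. Earlier parts of $\Pi_e$ are functions of the past, so the chain rule bounds the average of $r_e$ by $H(\Pi_e)/(nN)\le R_e$. Since $\Lambda_e$ is convex and nonincreasing,
$$\sum_e\Lambda_e(R_e)\le D+\frac{b+Cd}n+\frac{Cn}\gamma+\frac C{\sqrt\gamma}.$$
Taking $n=\lceil\sqrt{(1+b+d)\gamma}\,\rceil$ proves (18).

A lossless protocol has $d=0$ and $\gamma\ge e^b$. Letting $b\to\infty$ and using the continuity of $\Lambda_e$ gives (6). ∎

Theorems 2 and 3 prove Theorem 1. They also show that the transition is abrupt. In the interior of the region, a protocol that is never later than $T_b$ can have $\gamma\ge e^b$ for large $b$. At fixed rates outside the region, it must have $\gamma=O(1+b)$.

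### C. Cases of Interest

**Example 1 (change in mean).** If $J_0=J_1$, then every $A_e=0$ and zero rate is achievable. In general, zero rate is achievable exactly when $\sum s_l(1-\rho_l)\le D$, where the sum runs over all components of all links.

**Example 2 (appearance of correlation).** Let $f_0=\mathcal N(0,I)$ and let $f_1$ be Gaussian with any connected dependency graph. This includes the covariance change of [1] on such graphs. Grouping sensors by their distance from a fixed sensor yields a path that satisfies Assumption 1. For the chain in [1], whose cliques are $\{i,i+1,i+2\}$, consecutive pairs of sensors suffice. For any grouping that satisfies Assumption 1, all links fall under case (b), so Theorem 1 gives the exact region.

**Example 3 (weak change).** Let all nodes be single sensors, let the means agree, and let $J_1=J_0-\epsilon A$ for a fixed $A\ne0$ supported on the tree and the diagonal. Then $D=\Theta(\epsilon^2)$, while every changed link has weight $\Theta(\epsilon)$. A rate of $\log(1/\epsilon)+O(1)$ on each changed link is necessary and sufficient.

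### D. Extension to Dependency Graphs with Cycles

Now let each node be a single sensor, and let every symbol be heard by all sensors and by the FC. There is one record, whose load is again (2). Assumptions 1 and 2 are replaced by the following.

**Assumption 3.** The densities are $f_0=\mathcal N(0,I)$ and $f_1=\mathcal N(\mu,J^{-1})$. After the signs of some observations are reversed, $w_{uv}=-J_{uv}\ge0$ for all $u\ne v$.

The graph of $J$ is arbitrary and need not be decomposable.

**Theorem 4.** *Under Assumption 3, a broadcast rate $R$ is achievable if and only if*
$$\Lambda(R):=\min\Big\{\sum_{u<v}w_{uv}e^{-R_u-R_v}:\ R_v\ge0,\ \sum_vR_v\le R\Big\}\le D.$$

*Proof.* Here $L(x)=\sum_vg_v(x_v)+\sum_{u<v}w_{uv}x_ux_v$. The function $\Lambda$ is convex, and it is strictly decreasing unless it vanishes.

*Sufficiency.* As before, assume strict inequality and positive $R_v$. Sensor $v$ uses a covering that is closed under negation, with $\sin\phi_v=e^{-R_v}$. It broadcasts the index of the nearest unit center $\mathbf c_v$. Then $\hat{\mathbf x}_v=\sqrt n\cos\phi_v\,\mathbf c_v$ has mean zero, and $\mathbb E|\mathbf x_v-\hat{\mathbf x}_v|^2\le n(e^{-2R_v}+o(1))$. By the Cauchy–Schwarz inequality,
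$$\langle\mathbf x_u,\mathbf x_v\rangle\le|\mathbf x_u-\hat{\mathbf x}_u|\,|\mathbf x_v-\hat{\mathbf x}_v|+\langle\hat{\mathbf x}_u,\mathbf x_v\rangle+\langle\mathbf x_u,\hat{\mathbf x}_v\rangle-\langle\hat{\mathbf x}_u,\hat{\mathbf x}_v\rangle.$$
Each norm and inner product on the right is now known to some sensor. That sensor broadcasts it, rounded in the direction that preserves the bound, at mean cost $O(\log n)$. The three inner products have mean zero. The FC thus obtains a block bound with $\mathbb E\bar S_j<0$, and the proof of Theorem 2 applies.

*Necessity.* Condition on the past as in Theorem 3, and then on the block record $\Pi=\pi$. By the rectangle property, the sensors' data are independent, and every coupling of their conditional laws produces $\pi$. Let $h_v$ be the entropies of these laws and put $\sigma_v=e^{h_v/n}/\sqrt{2\pi e}$. We claim that
$$\sup_{\text{couplings}}\ \sum_{u<v}w_{uv}\operatorname{tr}\operatorname{Cov}(\mathbf X_u',\mathbf X_v')\ge n\sum_{u<v}w_{uv}\sigma_u\sigma_v. \tag{21}$$

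We use the Gaussian saturation theorem of Courtade and Wang [22, Thm. 2], which extends work of Nakamura and Tsuji. Given $c_v>0$ and a quadratic form $\mathcal Q$, it states that the supremum of
$$\sum_vc_vh(\mu_v)-\sup_{\text{couplings}}\mathbb E\mathcal Q$$
over centered laws $\mu_v$ with densities and finite second moments equals its supremum over centered Gaussian laws.

Discard isolated sensors, and take $\mathcal Q=\sum_{u<v}w_{uv}\langle x_u,x_v\rangle$ and $c_v=\sum_{u\ne v}w_{uv}\sigma_u\sigma_v$. Couple Gaussian laws with covariances $M_v$ and entropies $h_v'$ as $M_v^{1/2}G$, with one standard normal vector $G$. The arithmetic–geometric mean inequality gives
$$\operatorname{tr}(M_u^{1/2}M_v^{1/2})\ge n\sigma_u\sigma_ve^{(h_u'-h_u+h_v'-h_v)/n}\ge\sigma_u\sigma_v(n+h_u'-h_u+h_v'-h_v).$$
So the Gaussian supremum is at most $\sum_vc_vh_v-n\sum_{u<v}w_{uv}\sigma_u\sigma_v$. Applying the theorem to the centered conditional laws proves (21).

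Put $nr_v=I(\Pi;\mathbf X_v)$. Independence gives $\sum_vr_v\le H(\Pi)/n$, and Jensen's inequality gives $\mathbb E\sigma_u\sigma_v\ge e^{-r_u-r_v}$. The average gain in (21) is therefore at least $n\Lambda(H(\Pi)/n)$. Resampling within small cubes gives the coupling a density. Steps 3 and 4 of the proof of Theorem 3 now apply unchanged. ∎

## V. Numerical Results

Consider any tree of single sensors with zero means and unit variances, in which the correlation on every link changes from $\rho_0$ to $\rho_1$. Then
$$A_e=\frac{\rho_1}{1-\rho_1^2}-\frac{\rho_0}{1-\rho_0^2},\qquad \frac D{K-1}=\frac12\log\frac{1-\rho_1^2}{1-\rho_0^2}+\frac{1-\rho_0\rho_1}{1-\rho_1^2}-1.$$
By (6), the smallest common link rate does not depend on the size or shape of the tree. The table evaluates this rate from (4).

| $\rho_0\to\rho_1$ | $D/(K-1)$ (nats) | Minimum rate (bits per slot per link) |
|---|---|---|
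| $0\to0.1$ | 0.0051 | 4.31 |
| $0\to0.5$ | 0.189 | 1.81 |
| $0\to0.9$ | 3.433 | 0.46 |
| $0.5\to0.8$ | 0.300 | 1.76 |
| $0.8\to0.5$ | 0.167 | 2.76 |
| $0.5\to0$ | 0.144 | 2.19 |

In these examples a few bits per slot replace the exchange of real-valued observations, with no loss in detection performance.

## VI. Conclusion

We have determined the communication needed to reproduce the centralized CUSUM alarm, for large thresholds, in Gaussian tree networks that satisfy Assumption 2. Each link contributes an overshoot that depends on its rate, and the overshoots together must not exceed $D(f_0\|f_1)$. No use of ordering, feedback or interaction enlarges this region. The same principle gives the minimum broadcast rate under Assumption 3.

These results concern average pre-change rates and protocols with an almost-sure guarantee relative to CUSUM. They do not bound protocols that only approximate its mean delay. The region remains open for changed links between vector groups that are already dependent before the change, and for broadcast networks without the sign condition.
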